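\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
  \vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\allowdisplaybreaks

\title[A sharp time horizon for the curse of dimensionality]{A sharp time horizon for the curse of dimensionality of rectified deep neural networks approximating forward-backward McKean--Vlasov SDEs with additive noise}
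\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neufeld and Nguyen asked whether their polynomial bound on the size of rectified networks for McKean--Vlasov SDEs extends to forward-backward systems. We answer this for systems with additive noise and pairwise interaction whose coefficients do not depend on $Z$, have dimension-free Lipschitz constants, and can be approximated by networks of polynomial size. The extension holds for all uniquely solvable systems with given Lipschitz constants if and only if the horizon $T$ is less than an explicit time $T^*$. For $T\ge T^*$ some such systems in dimension $d$ require at least a constant times $2^{d/4}$ parameters at a fixed accuracy, whatever the depth and the weights. For $T>T^*$ this happens even with uniformly bounded second moments of all coordinates. For sufficiently large dimension-free Lipschitz constants, an exponential lower bound at accuracy of order $1/d$ also holds with bounded coefficients and with solutions that are Lipschitz in the initial value, uniformly in $d$.
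\end{abstract}
\maketitle

\section{Introduction}

A McKean--Vlasov forward-backward stochastic differential equation (FBSDE) couples an equation with an initial condition to an equation with a terminal condition, and lets the coefficients of both depend on the law of the solution. Such systems describe equilibria of mean field games and optimally controlled McKean--Vlasov dynamics, see, e.g., \cite{CD2013}. For numerical methods and a posteriori estimates we refer to \cite{CCD,RSZ,FG}, and for deep learning algorithms to \cite{GMW,HHL}.

Our subject is the size that a rectified deep neural network (DNN) needs in order to approximate such a system in high dimension. For \emph{forward} McKean--Vlasov SDEs with Lipschitz pairwise interaction, multilevel Picard (MLP) approximations have a cost that is polynomial in the dimension $d$ and in the reciprocal of the accuracy $\epsilon$. This was proved in \cite{HKN2022} for additive noise, in \cite{NNS2025} for nonconstant diffusion, and in \cite{NNS2026} for equations with jumps; see \cite{HN2022} for decoupled FBSDEs without interaction. Neufeld and Nguyen \cite{NN} deduced from \cite{HKN2022} a transfer principle. If the coefficients have dimension-free Lipschitz constants and are approximable by DNNs of polynomial size, then so is the map $x\mapsto\E[f(X^x(T))]$, in $L^2([0,1]^d)$ and for every horizon $T$. Their paper ends with the question whether this extends to forward-backward systems.

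One obstruction is known. Carmona and Delarue \cite[Section~2.6]{CD2013} showed that a resonance of the means can destroy uniqueness, in spite of nondegenerate noise. The question is therefore about systems that do have a unique solution, and for these we know of no earlier lower bound on the size of DNNs. Lower bounds such as those in \cite{GIJK,GGJ} concern networks of insufficient depth, and targets that deep networks approximate well.

In this paper we show that the transfer principle fails for uniquely solvable systems, for networks of every depth, and we find the exact horizon at which it starts to fail.

\subsection{Notations}
We write $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. The Euclidean norm and scalar product are $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$, and $\norm{\cdot}_1$ is the $\ell^1$-norm. Lipschitz constants refer to $\norm{\cdot}$ unless stated otherwise. We put $1/0=\infty$. Given $T$ and $d$, let $\W=\{w\in C([0,T],\R^d)\colon w(0)=0\}$, let $\nu$ be the Wiener measure with expectation $\E$, let $W$ be the coordinate process, and let $(\mathbb F_t)$ be its augmented filtration. For a random vector $V$ on $\W$ we abbreviate
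\[
\tilde\E[F(V,\tilde V)]=\E[F(z,V)]\big|_{z=V}.
\]

\subsection{A framework for DNNs and FBSDEs}

\begin{setting}[DNNs]\label{s:dnn}
Let $\bfN$ be the set of all $\Phi=(A_1,\ldots,A_{H+1})$, where $H,k_0,\ldots,k_{H+1}\in\N$ and $A_j\colon\R^{k_{j-1}}\to\R^{k_j}$ are affine maps. With $\mathbf A$ denoting the componentwise positive part, let
\[
\calR(\Phi)=A_{H+1}\circ\mathbf A\circ A_H\circ\cdots\circ\mathbf A\circ A_1,\qquad
\calP(\Phi)=\sum_{j=1}^{H+1}k_j(k_{j-1}+1).
\]
For $u\in L^2([0,1]^d)$ and $\epsilon>0$ let
\[
\calC(u,\epsilon)=\inf\bigl\{\calP(\Phi)\colon \Phi\in\bfN,\ \calR(\Phi)\in C(\R^d,\R),\ \norm{\calR(\Phi)-u}_{L^2([0,1]^d)}\le\epsilon\bigr\}.
\]
\end{setting}

These are the networks and the error criterion of \cite{NN}. Neither the depth nor the magnitude of the weights is restricted.

\begin{setting}[FBSDEs]\label{s:fb}
Let $T\in(0,\infty)$, $L=(a,b,\alpha,\beta,\gamma)\in[0,\infty)^4\times(0,\infty)$, and
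\begin{equation}\label{Tstar}
T^*=T^*(L)=\int_\gamma^\infty\frac{dp}{bp^2+(a+\beta)p+\alpha}\in(0,\infty].
\end{equation}
\emph{Data in dimension $d$} are functions $\mu,h\colon\R^{2d}\times\R^{2d}\to\R^d$, $g\colon\R^d\times\R^d\to\R^d$, and $f\colon\R^d\to\R$. The triple $(\mu,h,g)$ is \emph{$L$-Lipschitz} if for all $z=(x,y)$, $\tilde z=(\tilde x,\tilde y)$, $z'=(x',y')$, $\tilde z'=(\tilde x',\tilde y')$ in $\R^d\times\R^d$ we have
\begin{equation}\label{lip}
\begin{split}
\norm{\mu(z,\tilde z)-\mu(z',\tilde z')}&\le a\Delta_x+b\Delta_y,\\
\norm{h(z,\tilde z)-h(z',\tilde z')}&\le \alpha\Delta_x+\beta\Delta_y,\\
\norm{g(x,\tilde x)-g(x',\tilde x')}&\le\gamma\Delta_x,
\end{split}
\end{equation}
where $\Delta_x=\frac12\norm{x-x'}+\frac12\norm{\tilde x-\tilde x'}$ and $\Delta_y=\frac12\norm{y-y'}+\frac12\norm{\tilde y-\tilde y'}$.
For $c\ge1$ and $r\in\N$ the data are \emph{$(L,c,r)$-admissible} if the following two conditions hold.
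\begin{enumerate}[(a)]
\item The triple $(\mu,h,g)$ is $L$-Lipschitz, $f$ is $c$-Lipschitz, and $\norm{F(0)}\le cd^c$ for $F\in\{\mu,h,g,f\}$.
\item For every $\varepsilon\in(0,1)$ there are an $L$-Lipschitz triple $(\mu_\varepsilon,h_\varepsilon,g_\varepsilon)$ and a $c$-Lipschitz function $f_\varepsilon$ such that for each $F\in\{\mu,h,g,f\}$ we have $F_\varepsilon=\calR(\Phi)$ for some $\Phi\in\bfN$ with $\calP(\Phi)\le cd^c\varepsilon^{-c}$, and for all arguments $v$
\begin{equation}\label{approx}
\norm{F_\varepsilon(v)-F(v)}\le cd^c\varepsilon(1+\norm{v}^r).
\end{equation}
\end{enumerate}
A \emph{solution} with initial value $x\in\R^d$ is a continuous $(\mathbb F_t)$-adapted process $U=(X,Y)$ in $\R^d\times\R^d$ with $\sup_t\E[\norm{U(t)}^2]<\infty$ such that for every $t\in[0,T]$ almost surely
\begin{equation}\label{fbsde}
\begin{split}
X(t)&=x+\int_0^t\tilde\E[\mu(U(s),\tilde U(s))]\,ds+W(t),\\
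Y(t)&=\E\Bigl[\tilde\E[g(X(T),\tilde X(T))]+\int_t^T\tilde\E[h(U(s),\tilde U(s))]\,ds\Bigm|\mathbb F_t\Bigr].
\end{split}
\end{equation}
The data are \emph{uniquely solvable} if for every $x\in\R^d$ there is exactly one solution $U^x=(X^x,Y^x)$ up to indistinguishability. In that case let $u(x)=\E[f(X^x(T))]$.
\end{setting}

By martingale representation, the second line of \eqref{fbsde} is a backward SDE whose martingale integrand $Z$ does not enter the coefficients. Admissibility carries the hypotheses of \cite[Theorem~1.2]{NN} over to the additional coefficients.\footnote{We read the Lipschitz hypothesis of \cite{NN} with first arguments compared to first arguments and second to second, as in \eqref{lip}.}

\subsection{Main results}

\begin{theorem}\label{t:main}
Assume Settings \ref{s:dnn} and \ref{s:fb}.
\begin{enumerate}[(i)]
\item Let $T<T^*$, $c\ge1$, and $r\in\N$. Then there is $C\in(0,\infty)$ such that, in every dimension $d$, all $(L,c,r)$-admissible data are uniquely solvable and satisfy
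\[
\calC(u,\epsilon)\le Cd^C\epsilon^{-C}\qquad\text{for all }\epsilon\in(0,1).
\]
\item Let $T\ge T^*$. Then there are $c\ge1$, $\kappa\in(0,1)$, and $d_0\in\N$ such that in every dimension $d\ge d_0$ there are uniquely solvable $(L,c,1)$-admissible data with $|f|\le1$ and
\[
\calC(u,\kappa)\ge\kappa\,2^{d/4}.
\]
\item Let $T>T^*$. Then the constants and data in (ii) can be chosen so that, in addition,
\[
\E\bigl[|X_i^x(t)|^2+|Y_i^x(t)|^2\bigr]\le c\qquad\text{for all }i\in\{1,\ldots,d\},\ t\in[0,T],\ x\in[0,1]^d.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The time $T^*$ is finite exactly when $b>0$. The case $b=0$ of item (i) thus contains the polynomial bound of \cite[Theorem~1.2]{NN}, whereas any feedback from $Y$ to $X$, however weak, limits the horizon. If all five constants equal $c$, then $T^*=1/(c(c+1))$. If $a=\alpha=\beta=0$, then $T^*=1/(b\gamma)$.
\end{remark}

Item (iii) shows that a priori moment bounds do not move the threshold. The examples behind it have coefficients of linear growth, and their construction uses sensitive dependence on $x$. The next theorem shows that excluding both features does not restore the transfer principle either. Its Lipschitz constants are independent of $d$, but we do not claim that they are close to critical.

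\begin{theorem}\label{t:bdd}
For every $T\in(0,\infty)$ there are $c\ge1$, $\kappa\in(0,1)$, and $d_0\in\N$ such that, with $L=(c,c,0,0,c)$ in Settings \ref{s:dnn} and \ref{s:fb}, in every dimension $d\ge d_0$ there are uniquely solvable $(L,c,1)$-admissible data with the following properties.
\begin{enumerate}[(i)]
\item We have $h=0$, and $\norm{\mu}$, $\norm{g}$, $|f|$ are bounded by $2$.
\item The function $u$ is $2$-Lipschitz, and $\sup_t\norm{U^x(t)-U^{x'}(t)}_{L^2(\nu)}\le c\norm{x-x'}$ for all $x,x'\in\R^d$.
\item We have $\calC(u,\kappa/d)\ge2^{d/3}$.
\end{enumerate}
\end{theorem}

The lower bounds are worst-case statements about the admissible class, and they use no conjecture from complexity theory. They do use that, as in \cite{NN}, the coefficients are approximated by small DNNs and need not be equal to small DNNs.

\subsection{Outline of the proofs and organization of the paper}
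The number $T^*$ is the blow-up time of a Riccati equation. Dominating equations of this kind are used for the well-posedness of FBSDEs by Ma, Wu, Zhang, and Zhang \cite{MWZZ}. In Section~\ref{sec:pert} we obtain from it a norm in which the Picard map contracts whenever $T<T^*$. Section~\ref{sec:dnn} collects facts on DNNs. In Section~\ref{sec:up} we prove Theorem~\ref{t:main}(i) with an MLP scheme on Wiener space. MLP schemes for contractions appear in \cite{BGJ}, and the passage from one realization of an MLP scheme to a DNN follows \cite{HJKN2020,NN}.

The main contribution is the pair of constructions in Sections~\ref{sec:low} and~\ref{sec:bdd}. Condition \eqref{approx} allows a coefficient to contain exponentially many terms, provided that their total amplitude is exponentially small. For $T<T^*$ the perturbation lemma makes such terms harmless. For $T>T^*$ we amplify them. Each coordinate of a chain is tuned near a resonance of the type found in \cite{CD2013}, at a distance that is independent of $d$, and is coupled to its predecessor through a sine. The terminal means then follow an iterated circle map in which the coordinate index acts as time and the initial values act as noise. The sine keeps the means bounded while small differences grow exponentially along the chain. For Theorem~\ref{t:bdd} we place the resonance in the spread of one coordinate, which does not react to a shift of its initial value. In both cases we obtain doubly exponentially many well separated functions $u$, and a counting argument finishes the proof.

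\section{Well-posedness and perturbation lemma}\label{sec:pert}

From now on we assume Settings \ref{s:dnn} and \ref{s:fb}. For $\lambda>0$ let
\[
\tau(\lambda)=T^*(\lambda L)=\frac1\lambda\int_{\lambda\gamma}^\infty\frac{dp}{bp^2+(a+\beta)p+\alpha}.
\]
If $b=0$, then $\tau\equiv\infty$. If $b>0$, then $\tau$ is finite, continuous, and strictly decreasing, with $\tau(0+)=\infty$. Let $(\xi_\lambda,\eta_\lambda)$ and $(\hat\xi_\lambda,\hat\eta_\lambda)$ be the solutions on $[0,T]$ of
\begin{equation}\label{ode}
\xi'=\lambda(a\xi+b\eta),\qquad\eta'=-\lambda(\alpha\xi+\beta\eta)
\end{equation}
with values $(1,\lambda\gamma)$ and $(0,1)$, respectively, at time $T$. They are jointly continuous in $(\lambda,t)$.

\begin{lemma}[Riccati equation]\label{l:ric}
If $T<\tau(\lambda)$, then $\xi_\lambda$ and $\eta_\lambda$ are strictly positive on $[0,T]$. If $T=\tau(\lambda)$, then $\xi_\lambda(0)=0$ and $\hat\xi_\lambda(0)\ne0$.
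\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:ric}]
The solution of $p'=\lambda(bp^2+(a+\beta)p+\alpha)$, $p(0)=\lambda\gamma$, is positive and has the maximal interval $[0,\tau(\lambda))$. It tends to $\infty$ at $\tau(\lambda)$ if this time is finite. Differentiation shows for $t\in[0,T]$ with $T-t<\tau(\lambda)$ that
\[
\xi_\lambda(t)=\exp\Bigl(-\lambda\int_0^{T-t}(a+bp(s))\,ds\Bigr),\qquad\eta_\lambda(t)=p(T-t)\xi_\lambda(t).
\]
This gives the first claim. If $T=\tau(\lambda)$, then $p(T-t)\to\infty$ as $t\downarrow0$ while $\eta_\lambda$ stays bounded, so $\xi_\lambda(0)=0$. The two solutions of \eqref{ode} are linearly independent at time $T$, hence at time $0$. Therefore $\hat\xi_\lambda(0)\neq0$.
\end{proof}

Next, we write the right-hand side of \eqref{fbsde} as the mean of an expression that uses only six values of $U$.

\begin{setting}\label{s:sub}
Let $T<T^*$. Fix $\lambda>1$ with $T<\tau(\lambda)$ and put $q=1/\lambda$, $\xi=\xi_\lambda$, $\eta=\eta_\lambda$. Let $d\in\N$, $x\in\R^d$, and let $(\mu,h,g)$ be $L$-Lipschitz. Let $(\Omega,\mathcal F,\P)$ be an auxiliary probability space with expectation $\E_\P$. A \emph{field} is a product measurable map $U=(X,Y)\colon[0,T]\times\W\times\Omega\to\R^d\times\R^d$. We suppress $\omega\in\Omega$. For $p\in[2,\infty)$ let
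\[
\tn{U}_p=\sup_{t\in[0,T]}\max\Bigl\{\frac{\norm{X(t,\cdot)}_{L^p(\nu\otimes\P)}}{\xi(t)},\frac{\norm{Y(t,\cdot)}_{L^p(\nu\otimes\P)}}{\eta(t)}\Bigr\}.
\]
Let $\Xi$ be the measure $\mathrm{Leb}\otimes\nu\otimes\nu$ on $[0,1]\times\W\times\W$. For $\zeta=(\mathfrak t,w',\tilde w)$ in this space let
\begin{equation}\label{Szeta}
(S_\zeta U)(t,w)=\begin{pmatrix}
x+w(t)+t\,\mu\bigl(U(\mathfrak tt,w),U(\mathfrak tt,\tilde w)\bigr)\\[2pt]
g\bigl(X(T,\bar w),X(T,\tilde w)\bigr)+(T-t)\,h\bigl(U(\bar t,\bar w),U(\bar t,\tilde w)\bigr)
\end{pmatrix},
\end{equation}
where $\bar t=t+\mathfrak t(T-t)$ and $\bar w(s)=w(s\wedge t)+w'(s)-w'(s\wedge t)$. Let $\calS U=\int S_\zeta U\,\Xi(d\zeta)$, with the value $0$ where the integral does not converge absolutely.
\end{setting}

\begin{lemma}[Contraction]\label{l:con}
Assume Setting \ref{s:sub} and let $U,U'$ be fields with finite $\tn{\cdot}_p$. Then
\begin{equation}\label{con}
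\tn{\calS U-\calS U'}_p\le q\tn{U-U'}_p.
\end{equation}
Moreover, there is $C_1\ge1$, depending only on $T$ and $L$, such that every $\Xi$-distributed random variable $\zeta$ on $\Omega$ that is independent of $(U,U')$ satisfies
\begin{equation}\label{con2}
\tn{S_\zeta U-S_\zeta U'}_2\le C_1\tn{U-U'}_2.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:con}]
If $w,w',\tilde w$ are independent with law $\nu$, then $\bar w$ also has law $\nu$. Hence Minkowski's integral inequality, Jensen's inequality, and \eqref{lip} bound the $L^p(\nu\otimes\P)$-norms of the two components of $(\calS U-\calS U')(t,\cdot)$ by $\tn{U-U'}_p$ times
\[
\int_0^t(a\xi+b\eta)\,ds=q(\xi(t)-\xi(0))\qquad\text{and}\qquad\gamma\xi(T)+\int_t^T(\alpha\xi+\beta\eta)\,ds=q\eta(t),
\]
respectively. The two identities come from \eqref{ode}. Since $\xi(0)>0$, this proves \eqref{con}. Conditioning on $\mathfrak t$ instead of integrating over it gives \eqref{con2} with
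$C_1=(1+\gamma+T(a+b+\alpha+\beta))\max_t\max\{\xi,\eta\}/\min_t\min\{\xi,\eta\}$.
\end{proof}

\begin{lemma}[Existence and uniqueness]\label{l:ex}
Assume Setting \ref{s:sub}. Then \eqref{fbsde} has a unique solution $U^x$. It satisfies $\tn{\calS U^x-U^x}_2=0$ and $\tn{U^x}_p\le(1-q)^{-1}\tn{\calS0}_p$ for all $p\in[2,\infty)$, and $x\mapsto U^x$ is Lipschitz with respect to $\tn{\cdot}_2$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:ex}]
Here we only use fields that do not depend on $\omega$, and we identify fields at distance zero. For integrable $F\colon\W\to\R$ the function $w\mapsto\int F(\bar w)\,\nu(dw')$ is a version of $\E[F|\mathbb F_t]$. Thus $\calS U$ is a version of the right-hand side of \eqref{fbsde}. Every solution is indistinguishable from a field, so \eqref{con} gives uniqueness.

The fields with $\tn{U}_p<\infty$ and $U(t,w)=U(t,w(\cdot\wedge t))$ for all $(t,w)$ form a Banach space. Indeed, an absolutely convergent series converges $\nu$-a.s.\ for each $t$, and its sum can be set to $0$ on the Borel set where it diverges. Since
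\begin{equation}\label{S0}
(\calS0)(t,w)=(S_\zeta0)(t,w)=\bigl(x+w(t)+t\mu(0),\ g(0)+(T-t)h(0)\bigr),
\end{equation}
the map $\calS$ sends this space into itself. By \eqref{con} it has a fixed point, which obeys the stated bound and, by uniqueness, does not depend on $p$. The fixed point has a continuous version, because martingales in a Brownian filtration have one. Finally, \eqref{con} gives $(1-q)\tn{U^x-U^{x'}}_2\le\norm{x-x'}/\min\xi$.
\end{proof}

\begin{lemma}[Perturbation lemma]\label{l:pert}
Assume Setting \ref{s:sub}, let $(\mu,h,g,f)$ be $(L,c,r)$-admissible, and let $x\in[0,1]^d$, $\varepsilon\in(0,1)$. Let $\calS^\varepsilon$ and $U^{\varepsilon,x}$ be the map and the solution for $(\mu_\varepsilon,h_\varepsilon,g_\varepsilon)$. Then, with $C$ depending only on $T,L,c,r$,
\[
\tn{U^x}_{2r}+\tn{\calS^\varepsilon0}_2\le Cd^c,\qquad\tn{U^{\varepsilon,x}-U^x}_2\le Cd^{c(r+1)}\varepsilon.
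\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:pert}]
The first bound follows from Lemma \ref{l:ex}, \eqref{S0}, and the estimates $\norm{x}\le\sqrt d$, $\norm{W(t)}_{L^{2r}(\nu)}\le C\sqrt d$, and $\norm{F_\varepsilon(0)}\le2cd^c$. Next, \eqref{con} for $\calS^\varepsilon$ and \eqref{approx} show that
\[
(1-q)\tn{U^{\varepsilon,x}-U^x}_2\le\tn{\calS^\varepsilon U^x-\calS U^x}_2\le Cd^c\varepsilon\bigl(1+\tn{U^x}_{2r}^r\bigr).
\]
Together with the first bound this gives the second.
\end{proof}

\section{Deep neural networks}\label{sec:dnn}

\subsection{DNN calculus}
It is convenient to count rectifiers. For $F\colon\R^k\to\R^l$ let $\calG(F)\in\N_0\cup\{\infty\}$ be the least $N$ for which there are functions $v_1,\ldots,v_N$ of $x\in\R^k$ such that each $v_j$ is the positive part of a real affine function of $(x,v_1,\ldots,v_{j-1})$ and $F$ is an affine function of $(x,v_1,\ldots,v_N)$. Affine maps have $\calG=0$. Concatenating such lists shows that $\calG$ is subadditive under compositions, linear combinations, and the formation of tuples.

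\begin{lemma}\label{l:gate}
Every $\Phi\in\bfN$ satisfies $\calG(\calR(\Phi))\le\calP(\Phi)$. Every $F\colon\R^k\to\R^l$ with $N=\calG(F)<\infty$ equals $\calR(\Phi)$ for some $\Phi\in\bfN$ with $\calP(\Phi)\le(2k+l+N+2)^3$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:gate}]
For the first claim list the hidden neurons layer by layer. For the second let hidden layer $j+1$, where $0\le j\le N$, consist of $\mathbf A(x)$, $\mathbf A(-x)$, and $v_1,\ldots,v_j$. These numbers are nonnegative, so they can be passed on unchanged, and $x=\mathbf A(x)-\mathbf A(-x)$. Each of the $N+2$ affine maps has at most $(2k+l+N+1)^2$ parameters.
\end{proof}

In particular, the size requirement in Setting \ref{s:fb}(b) holds for large $c$ as soon as $\calG(F_\varepsilon)\le Cd\varepsilon^{-8}$ with $C$ independent of $d$ and $\varepsilon$.

\subsection{DNN approximations of the coefficients}
The next two lemmas will show that our examples are admissible. The first uses the extension formula of McShane \cite{McS}.

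\begin{lemma}\label{l:mcs}
Let $k\in\N$ and $\ell\ge1$. There is $C=C(k,\ell)$ such that for every $\varepsilon\in(0,1)$ and every $F\colon\R^k\to[-1,1]$ that is $\ell$-Lipschitz for $\norm{\cdot}_1$ there is $F_\varepsilon\colon\R^k\to[-1,1]$, also $\ell$-Lipschitz for $\norm{\cdot}_1$, with $\calG(F_\varepsilon)\le C\varepsilon^{-2k}$ and $|F_\varepsilon(z)-F(z)|\le\varepsilon(1+\norm z)$ for all $z$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:mcs}]
Choose a grid $\mathcal Z$ of at most $C\varepsilon^{-2k}$ points that comes within $\ell^1$-distance $\varepsilon/(2\ell)$ of every $z$ with $\norm z\le2/\varepsilon$. Put
\[
F_\varepsilon(z)=\max\Bigl\{-1,\ \max_{z'\in\mathcal Z}\bigl(F(z')-\ell\norm{z-z'}_1\bigr)\Bigr\}.
\]
Then $F_\varepsilon$ is $\ell$-Lipschitz for $\norm{\cdot}_1$ and $-1\le F_\varepsilon\le F$. The error is at most $\varepsilon$ if $\norm z\le2/\varepsilon$, and at most $2\le\varepsilon\norm z$ otherwise. An absolute value and a maximum of two numbers each take one rectifier.
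\end{proof}

We write $\sin_\varepsilon$ and $\cos_\varepsilon$ for the resulting $1$-Lipschitz approximations of $\sin$ and $\cos$. A \emph{cosine sum} is a function $\varphi(z)=\sum_{j=1}^Mc_j\cos\langle k_j,z\rangle$ with $c_j\in\R$ and $k_j\in\R^n$. We call it \emph{small} if
\begin{equation}\label{small}
\sum_{j=1}^M|c_j|\le\frac1M\qquad\text{and}\qquad\sum_{j=1}^M|c_j|\norm{k_j}\le1.
\end{equation}
A small cosine sum is $1$-Lipschitz and takes values in $[-1,1]$.

\begin{lemma}\label{l:small}
There is an absolute constant $C$ such that for every small cosine sum $\varphi$ on any $\R^n$ and every $\varepsilon\in(0,1)$ there is a $1$-Lipschitz $\varphi_\varepsilon\colon\R^n\to[-1,1]$ with $\calG(\varphi_\varepsilon)\le C\varepsilon^{-3}$ and $|\varphi_\varepsilon(z)-\varphi(z)|\le\varepsilon(1+\norm z)$ for all $z$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:small}]
If $\varepsilon\ge1/M$, take $\varphi_\varepsilon=0$. Otherwise replace $\cos$ by $\cos_\varepsilon$ in every term. This takes at most $CM\varepsilon^{-2}\le C\varepsilon^{-3}$ rectifiers, and the error is at most $\varepsilon\sum_j|c_j|(1+\norm{k_j}\norm z)$. The claims now follow from \eqref{small}.
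\end{proof}

\subsection{A counting lemma}
We compare packing numbers with the pseudo-dimension, which is a standard route to lower bounds; cf.\ \cite{MR,Yar}. The pseudo-dimension of a class of real functions is the VC dimension of the class of their subgraphs. We need two published results.
\begin{itemize}
\item (Goldberg and Jerrum \cite{GJ}; see \cite[Theorem~8.4]{AB}.) Suppose that a $\{0,1\}$-valued function of a parameter in $\R^P$ and a real input vector can be evaluated in at most $t$ steps, each an arithmetic operation, a jump conditioned on a comparison, or an output. Then the class obtained by varying the parameter has VC dimension at most $4P(t+2)$.
\item (Haussler \cite{Hau}; see \cite[Theorem~18.4]{AB}.) Suppose that a class of measurable $[0,1]$-valued functions on a probability space has pseudo-dimension at most $V$, and let $\delta\in(0,1)$. Then a subset with pairwise $L^1$-distances greater than $\delta$ has at most $e(V+1)(2e/\delta)^V$ elements.
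\end{itemize}

\begin{lemma}\label{l:count}
There is an absolute constant $C$ with the following property. Let $d\in\N$, $\epsilon\in(0,\frac12]$, and let $\mathcal U$ be a nonempty finite set of measurable functions $[0,1]^d\to[-1,1]$ with pairwise $L^1$-distances at least $4\epsilon$. Then
\[
\max_{u\in\mathcal U}\calC(u,\epsilon)^2\ge\frac{\log|\mathcal U|}{C\log(1/\epsilon)}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:count}]
Let $P=\max_{u\in\mathcal U}\calC(u,\epsilon)$, which we may assume finite. For each $u\in\mathcal U$ pick an $\epsilon$-accurate DNN with at most $P$ parameters, and truncate its output to $[-1,1]$. The truncated functions have pairwise $L^1$-distances at least $2\epsilon$. The hidden widths of each DNN sum to at most $P$, so at most $2^P$ architectures occur. For a fixed architecture, comparing the truncated output with a threshold takes $O(P)$ steps. The truncated class therefore has pseudo-dimension at most $V=C'P^2$ for an absolute $C'\in\N$. After rescaling the range to $[0,1]$, Haussler's bound with $\delta=\epsilon/2$ gives $|\mathcal U|\le2^Pe(V+1)(4e/\epsilon)^V$. Taking logarithms proves the lemma.
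\end{proof}

\section{DNN approximations below the critical horizon}\label{sec:up}

Assume Setting \ref{s:sub}. Let $\rho=(1+q)/2$ and fix $m\in\N$, depending only on $T$ and $L$, such that
\begin{equation}\label{m}
\rho\sqrt m>1\qquad\text{and}\qquad q+\frac{2C_1}{\rho\sqrt m-1}\le\rho.
\end{equation}
Let $\Theta=\bigcup_{n\in\N}\N_0^n$ and let $\zeta^\theta$, $\theta\in\Theta$, be independent $\Xi$-distributed random variables on $\Omega$. Define fields by $U_{-1}^\theta=U_0^\theta=0$ and, for $n\in\N$,
\begin{equation}\label{mlp}
U_n^\theta=\sum_{\ell=0}^{n-1}\frac1{m^{n-\ell}}\sum_{k=1}^{m^{n-\ell}}\Bigl[S_{\zeta^{(\theta,\ell,k)}}U_\ell^{(\theta,\ell,k)}-\mathbf 1_{\{\ell\ge1\}}S_{\zeta^{(\theta,\ell,k)}}U_{\ell-1}^{(\theta,\ell,k)}\Bigr].
\end{equation}

\begin{lemma}[MLP approximations and their DNN representation]\label{l:mlp}
Let $B=(1-q)^{-1}\tn{\calS0}_2$ and $G=\calG(\mu)+\calG(h)+\calG(g)$, and let $n\in\N_0$, $\theta\in\Theta$.
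\begin{enumerate}[(i)]
\item We have $\tn{U_n^\theta-U^x}_2\le B\rho^n$.
\item For all fixed $(t,w,\omega)$ we have $\calG\bigl(x\mapsto U_n^\theta(t,w,\omega)\bigr)\le G(15m)^n$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:mlp}]
The fields $U_n^\theta$, $n\in\N_0$, depend only on those $\zeta^\vartheta$ for which $\vartheta$ properly extends $\theta$. Hence they are independent of $\zeta^\theta$, and their joint law does not depend on $\theta$. For fixed $\ell$ the brackets in \eqref{mlp} are i.i.d.\ in $k$.

We prove (i) by induction. The case $n=0$ is contained in Lemma \ref{l:ex}. Suppose that (i) holds below $n$. By \eqref{con2}, and by \eqref{S0} for $\ell=0$, a bracket of level $\ell$ has $\tn{\cdot}_2$-norm at most $2C_1B\rho^{\ell-1}$. We apply the variance formula for i.i.d.\ averages at fixed $(t,w)$ and integrate over $w$. This gives
\[
\tn{U_n^\theta-\E_\P[U_n^\theta]}_2\le2C_1B\sum_{\ell=0}^{n-1}\frac{\rho^{\ell-1}}{m^{(n-\ell)/2}}\le\frac{2C_1}{\rho\sqrt m-1}B\rho^{n-1}.
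\]
By independence the means in \eqref{mlp} telescope to $\E_\P[U_n^\theta]=\E_\P[\calS U_{n-1}^0]$. Jensen's inequality and \eqref{con} then show that
\[
\tn{\E_\P[U_n^\theta]-U^x}_2\le\tn{\calS U_{n-1}^0-\calS U^x}_2\le qB\rho^{n-1}.
\]
These two estimates and \eqref{m} give (i).

For (ii) let $G_n$ be the supremum of the left-hand side over $\theta,t,w,\omega$. Formula \eqref{Szeta} evaluates each of $\mu,h,g$ once. It evaluates $U$ at six points, none of which depends on $x$. Thus $G_{-1}=G_0=0$ and
\[
G_n\le\sum_{\ell=0}^{n-1}m^{n-\ell}(2G+6G_\ell+6G_{\ell-1}).
\]
By induction the right-hand side is at most $14Gm^n\sum_{\ell<n}15^\ell\le G(15m)^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(i)]
Lemma \ref{l:ex} gives unique solvability and the continuity of $u$. Let $\varepsilon\in(0,1)$ and $n,M\in\N$, and form $U_n^0=(X_n^0,Y_n^0)$ with the triple $(\mu_\varepsilon,h_\varepsilon,g_\varepsilon)$. Let $w^1,\ldots,w^M$ be independent $\nu$-distributed random paths on $\Omega$, independent of $(\zeta^\theta)_{\theta\in\Theta}$. Put
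\[
\hat u(x)=\frac1M\sum_{i=1}^Mf_\varepsilon\bigl(X_n^0(T,w^i)\bigr).
\]
We compare $\hat u(x)$ with $\frac1M\sum_if(X^x(T,w^i))$. Lemmas \ref{l:pert} and \ref{l:mlp} and \eqref{approx} show for $x\in[0,1]^d$ that
\begin{align*}
\norm{\hat u(x)-u(x)}_{L^2(\P)}
&\le c\tn{U_n^0-U^{\varepsilon,x}}_2+c\tn{U^{\varepsilon,x}-U^x}_2\\
&\quad+\norm{(f_\varepsilon-f)(X^x(T))}_{L^2(\nu)}+M^{-1/2}\norm{f(X^x(T))}_{L^2(\nu)}\\
&\le C_2d^{c(r+1)}\bigl(\rho^n+\varepsilon+M^{-1/2}\bigr),
\end{align*}
where $C_2\ge1$ depends only on $T,L,c,r$. Choose
\[
\varepsilon=\frac{\epsilon}{3C_2d^{c(r+1)}},\qquad M=\lceil\varepsilon^{-2}\rceil,\qquad n=\Bigl\lceil\frac{\log\varepsilon}{\log\rho}\Bigr\rceil.
\]
By Fubini's theorem there is $\omega\in\Omega$ for which $\norm{\hat u-u}_{L^2([0,1]^d)}\le\epsilon$. For this $\omega$, Lemmas \ref{l:gate} and \ref{l:mlp} give
\[
\calG(\hat u)\le4cd^c\varepsilon^{-c}M(15m)^n,\qquad\text{where}\qquad(15m)^n\le15m\,\varepsilon^{-\log(15m)/\log(1/\rho)}.
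\]
This is polynomial in $d$ and $1/\epsilon$, and Lemma \ref{l:gate} provides the required DNN.
\end{proof}

\section{Lower bounds at and beyond the critical horizon}\label{sec:low}

In this section $T\ge T^*$. Then $b>0$, and there is a unique $\lambda_0\in(0,1]$ with $\tau(\lambda_0)=T$. We have $\lambda_0<1$ exactly when $T>T^*$.

\subsection{A linear system near resonance}
For $\lambda\in(0,\lambda_0)$ let
\[
K_\lambda=\frac1{\xi_\lambda(0)},\qquad J_\lambda=-\hat\xi_\lambda(0),\qquad v_\lambda=\int_0^T\frac{dt}{\xi_{\lambda/2}(t)^2}.
\]
By Lemma \ref{l:ric} these functions are continuous and, as $\lambda\uparrow\lambda_0$,
\begin{equation}\label{limits}
K_\lambda\to+\infty,\qquad J_\lambda\text{ has a nonzero limit},\qquad v_\lambda\text{ has a finite limit}.
\end{equation}
For $1\le n\le d$ let $\Pi\colon\R^d\to\R^d$ be the orthogonal projection onto the first $n$ coordinates, and let
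\begin{equation}\label{linear}
\begin{split}
\mu^\lambda(z,\tilde z)&=\tfrac\lambda2\,\Pi\bigl(a(x+\tilde x)+b(y+\tilde y)\bigr),\\
h^\lambda(z,\tilde z)&=\tfrac\lambda2\,\Pi\bigl(\alpha(x+\tilde x)+\beta(y+\tilde y)\bigr),\qquad
g^\lambda(x,\tilde x)=\tfrac{\lambda\gamma}2\,\Pi(x+\tilde x).
\end{split}
\end{equation}
In this system the means are amplified by the factor $K_\lambda$, while the variances stay bounded.

\begin{lemma}\label{l:lin}
Let $\lambda\in(0,\lambda_0)$, $x\in\R^d$, and $s\in\Pi\R^d$. Then \eqref{fbsde} with the triple $(\mu^\lambda,h^\lambda,g^\lambda+s)$ has a unique solution. For $i>n$ it is given by $X_i=x_i+W_i$ and $Y_i=0$. For $i\le n$ it is given by
\begin{equation}\label{explicit}
\binom{X_i(t)}{Y_i(t)}=m_i\binom{\xi_\lambda(t)}{\eta_\lambda(t)}+s_i\binom{\hat\xi_\lambda(t)}{\hat\eta_\lambda(t)}+\binom{\xi_{\lambda/2}(t)}{\eta_{\lambda/2}(t)}\int_0^t\frac{dW_i}{\xi_{\lambda/2}},
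\end{equation}
where $m_i=K_\lambda(x_i+J_\lambda s_i)$. In particular, $\E[\sin X_i(T)]=e^{-v_\lambda/2}\sin m_i$ for $i\le n$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:lin}]
The triple is $\lambda L$-Lipschitz and $T<T^*(\lambda L)$, so Lemma \ref{l:ex} gives uniqueness. The coordinates $i>n$ clearly satisfy their equations. For $i\le n$, It\^o's formula and \eqref{ode} show that the process \eqref{explicit} satisfies
\begin{align*}
dX_i&=\tfrac\lambda2\bigl(a(X_i+\E X_i)+b(Y_i+\E Y_i)\bigr)\,dt+dW_i,\\
dY_i&=-\tfrac\lambda2\bigl(\alpha(X_i+\E X_i)+\beta(Y_i+\E Y_i)\bigr)\,dt+(\eta_{\lambda/2}/\xi_{\lambda/2})\,dW_i.
\end{align*}
Moreover, $X_i(0)=m_i/K_\lambda-J_\lambda s_i=x_i$. The variable $I=\int_0^TdW_i/\xi_{\lambda/2}$ is centered Gaussian with variance $v_\lambda$. We have $X_i(T)=m_i+I$ and
\[
Y_i(T)=\lambda\gamma m_i+s_i+\tfrac{\lambda\gamma}2I=\tfrac{\lambda\gamma}2\bigl(X_i(T)+\E X_i(T)\bigr)+s_i.
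\]
Hence \eqref{fbsde} holds, and the formula for $\E[\sin X_i(T)]$ follows.
\end{proof}

This already settles the endpoint $T=T^*$, where no moment bound is claimed.

\begin{proof}[Proof of Theorem \ref{t:main}(ii) for $T=T^*$]
Here $\lambda_0=1$. Take $n=1$, $s=0$, and $f(x)=\sin x_1$. By Lemmas \ref{l:gate} and \ref{l:mcs}, the data $(\mu^\lambda,h^\lambda,g^\lambda,f)$ are $(L,c,1)$-admissible with $c$ independent of $d$ and $\lambda\in(0,1)$. By \eqref{limits}, for every large $j\in\N$ there is $\lambda_j\in[\frac12,1)$ with $K_{\lambda_j}=2\pi j$, and $\bar v=\sup_jv_{\lambda_j}$ is finite. The corresponding functions $u_j(x)=e^{-v_{\lambda_j}/2}\sin(2\pi jx_1)$ are orthogonal and bounded by $1$. Thus $\norm{u_j-u_k}_{L^1}\ge\frac12\norm{u_j-u_k}_{L^2}^2\ge\frac12e^{-\bar v}$ for $j\ne k$. Lemma \ref{l:count} gives $\sup_j\calC(u_j,e^{-\bar v}/8)=\infty$ in every dimension.
\end{proof}

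\subsection{Separation along a chain}
Circle maps with a strong nonlinearity and sufficiently large additive noise have a positive Lyapunov exponent, see Lian and Stenlund \cite{LS}. We need a quantitative statement on two orbits. We prove it directly, with a negative power of their distance as a Lyapunov function. This device is familiar from the two-point motion of stochastic flows \cite{BS}; see \cite{GHL} for circle maps.

\begin{lemma}\label{l:chain}
There is an absolute constant $C_0\ge1$ with the following property. Let $n\in\N$, $K\in2\pi\N$, and $A,\omega,\omega'\in\R$ satisfy $\varrho:=C_0|A|^{-1/4}\le\frac12$ and $D:=|\sin\frac{\omega-\omega'}2|>0$. For $x\in[0,1]^n$ let
\[
m_1=Kx_1+\omega,\qquad m_{i+1}=Kx_{i+1}+A\sin m_i\quad(1\le i<n),
\]
and define $m_i'$ in the same way from $\omega'$. Then
\[
\int_{[0,1]^n}|\sin m_n-\sin m_n'|\,dx\ge\bigl(2C_0+\varrho^{\,n-1}D^{-1/4}\bigr)^{-4}.
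\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:chain}]
First, let $B>0$. The integral $\int_0^1|\sin(By)|^{-3/4}dy$ is at most a constant times $B^{-3/4}$ for $B\le1$, and it is bounded for $B\ge1$ by periodicity. Since $(1-y^2)^{-1/2}\in L^{3/2}(0,1)$, H\"older's inequality gives an absolute $C_0\ge1$ with
\begin{equation}\label{neg}
\frac1{2\pi}\int_0^{2\pi}|\sin(B\cos t)|^{-1/4}dt=\frac2\pi\int_0^1\frac{|\sin(By)|^{-1/4}}{\sqrt{1-y^2}}\,dy\le C_0(1+B^{-1/4}).
\end{equation}

Next, regard $x_1,\ldots,x_n$ as independent uniform random variables, with expectation $\mathrm E$. Put $D_i=|\sin\frac{m_i-m_i'}2|$ and $\phi_i=\frac{m_i+m_i'}2$. Both $D_i$ and $\phi_i-Kx_i$ are functions of $x_1,\ldots,x_{i-1}$. As $K\in2\pi\N$, the angle $\phi_i$ is uniform modulo $2\pi$ given these variables. The formula for a difference of sines shows that
\begin{equation}\label{diff}
|\sin m_i-\sin m_i'|=2D_i|\cos\phi_i|,\qquad D_{i+1}=\bigl|\sin(|A|D_i\cos\phi_i)\bigr|.
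\end{equation}
By induction $D_i>0$ almost surely, and \eqref{neg} yields
$\mathrm E[D_{i+1}^{-1/4}]\le C_0+\varrho\,\mathrm E[D_i^{-1/4}]$.
Since $D_1=D$ and $\varrho\le\frac12$, it follows that $\mathrm E[D_n^{-1/4}]\le2C_0+\varrho^{\,n-1}D^{-1/4}$. Finally, \eqref{diff} and Jensen's inequality give
\[
\mathrm E|\sin m_n-\sin m_n'|=\tfrac4\pi\,\mathrm E[D_n]\ge\bigl(\mathrm E[D_n^{-1/4}]\bigr)^{-4}.\qedhere
\]
\end{proof}

The inputs of the chain will be the functions
\[
H_\sigma(z)=\sum_{k\in\sigma}\cos(2\pi\langle k,z\rangle),\qquad z\in\R^n,\quad\sigma\subseteq\{0,1\}^n.
\]

\begin{lemma}\label{l:mah}
If $\sigma\ne\sigma'$, then $|H_\sigma-H_{\sigma'}|\le2^n$ everywhere, and $|H_\sigma-H_{\sigma'}|\ge2^{-n-2}$ on a subset of $[0,1]^n$ of measure at least $\frac12$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:mah}]
Let $Q=H_\sigma-H_{\sigma'}$. The upper bound is clear. The function $2Q$ is a nonzero Laurent polynomial in $e^{2\pi\mathrm iz_1},\ldots,e^{2\pi\mathrm iz_n}$ with integer coefficients. Hence $\int_{[0,1]^n}\log|2Q|\ge0$. This is the classical bound for the Mahler measure \cite{Mah}: by Jensen's formula the integral does not increase when a polynomial is replaced by its leading coefficient in one variable, and $n$ such steps leave a nonzero integer. The nonnegative function $\log(2^n/|Q|)$ therefore has integral at most $(n+1)\log2$. By Markov's inequality it is at most $2(n+1)\log2$ on a set of measure at least $\frac12$.
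\end{proof}

\subsection{The lower bound with bounded moments}

\begin{proof}[Proof of Theorem \ref{t:main}(ii) for $T>T^*$ and of Theorem \ref{t:main}(iii)]
First, we fix the constants. Here $\lambda_0<1$. Let $\gamma_0=(1-\lambda_0)\gamma/2$ and $\Lambda=16e^{2\pi^2T}$. By \eqref{limits} and the intermediate value theorem there is $\lambda\in(0,\lambda_0)$ such that $K=K_\lambda$, $J=J_\lambda$, $v=v_\lambda$, and $A=\gamma_0KJe^{-v/2}$ satisfy
\begin{equation}\label{A}
K\in2\pi\N,\qquad|A|\ge C_0^4(2\Lambda)^2.
\end{equation}
These numbers depend only on $T$ and $L$.

Next, we define the data. Let $d\ge4$ and $n=\lfloor d/2\rfloor$, and write $x^\circ=(x_{n+1},\ldots,x_{2n})$ for $x\in\R^d$. For $\sigma\subseteq\{0,1\}^n$ let
\[
\varphi_\sigma(z)=\Lambda^{-n}\sum_{k\in\sigma}e^{2\pi^2T\norm k^2}\cos(2\pi\langle k,z\rangle).
\]
This sum has at most $2^n$ terms, its coefficients add up to at most $8^{-n}$, and its frequencies have norm at most $2\pi\sqrt n\le8^n$. Hence it is small in the sense of \eqref{small}. Moreover,
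\begin{equation}\label{heat}
\E[\varphi_\sigma(x^\circ+W^\circ(T))]=\Lambda^{-n}H_\sigma(x^\circ).
\end{equation}
With the maps from \eqref{linear}, let
\[
\mu=\mu^\lambda,\qquad h=h^\lambda,\qquad g(x,\tilde x)=g^\lambda(x,\tilde x)+\gamma_0\psi(\tilde x),\qquad f(x)=\sin x_n,
\]
where
\[
\psi(x)=\bigl(\varphi_\sigma(x^\circ),\sin x_1,\ldots,\sin x_{n-1},0,\ldots,0\bigr).
\]
The components of $\psi$ are $1$-Lipschitz and depend on disjoint sets of variables, so $\psi$ is $1$-Lipschitz. Since $\lambda<1$ and $\lambda\gamma+2\gamma_0\le\gamma$, the triple $(\mu,h,g)$ is $L$-Lipschitz. It remains so when $\sin$ and $\varphi_\sigma$ are replaced by their approximations from Lemmas \ref{l:mcs} and \ref{l:small}. This replacement takes at most $Cd\varepsilon^{-3}$ rectifiers and changes $\psi(x)$ and $f(x)$ by at most $\sqrt d\,\varepsilon(1+\norm x)$. Also $\norm{g(0)}\le\gamma_0$, and $\mu,h,f$ vanish at $0$. By Lemma \ref{l:gate} the data are $(L,c,1)$-admissible with $c$ independent of $d$ and $\sigma$.

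Now we solve the system. A process solves \eqref{fbsde} for these data if and only if it is the solution in Lemma \ref{l:lin} for some $s\in\Pi\R^d$ and $s=\gamma_0\E[\psi(X(T))]$. By Lemma \ref{l:lin} and \eqref{heat}, the last condition reads
\[
s_1=\gamma_0\Lambda^{-n}H_\sigma(x^\circ),\qquad s_{i+1}=\gamma_0e^{-v/2}\sin\bigl(K(x_i+Js_i)\bigr)\quad(1\le i<n).
\]
This recursion has exactly one solution for every $x\in\R^d$. Hence the data are uniquely solvable. The terminal means and the target function satisfy
\begin{equation}\label{rec}
\begin{gathered}
m_1=Kx_1+Ae^{v/2}\Lambda^{-n}H_\sigma(x^\circ),\qquad m_{i+1}=Kx_{i+1}+A\sin m_i,\\
u_\sigma(x)=e^{-v/2}\sin m_n.
\end{gathered}
\end{equation}
For $x\in[0,1]^d$ we have $|s_i|\le\gamma_0$ and $|m_i|\le K(1+|J|\gamma_0)$. The formulas of Lemma \ref{l:lin} therefore give the moment bound in (iii), after an enlargement of $c$ that depends only on $T$ and $L$.

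Finally, we separate the functions $u_\sigma$. Choose $d_0\ge4$ such that $|A|e^{v/2}(2/\Lambda)^n\le1$ for all $d\ge d_0$. Let $\sigma\ne\sigma'$, and fix $x^\circ$ in the set provided by Lemma \ref{l:mah}. Put $\omega=Ae^{v/2}\Lambda^{-n}H_\sigma(x^\circ)$ and $\omega'=Ae^{v/2}\Lambda^{-n}H_{\sigma'}(x^\circ)$. Then $|\omega-\omega'|\le1$, and since $|A|\ge16$ we obtain
\[
D=\Bigl|\sin\frac{\omega-\omega'}2\Bigr|\ge\frac{|\omega-\omega'|}4\ge\frac{|A|}{16}(2\Lambda)^{-n}\ge(2\Lambda)^{-n}.
\]
By \eqref{A} we have $\varrho=C_0|A|^{-1/4}\le(2\Lambda)^{-1/2}\le\frac12$. As $n\ge2$, this gives
\[
\varrho^{\,n-1}D^{-1/4}\le(2\Lambda)^{-(n-1)/2+n/4}\le1.
\]
We apply Lemma \ref{l:chain} to \eqref{rec} and integrate over $x^\circ$. The result is
\[
\norm{u_\sigma-u_{\sigma'}}_{L^1([0,1]^d)}\ge\tfrac12e^{-v/2}(3C_0)^{-4}=:4\epsilon_0,
\]
and $\epsilon_0$ does not depend on $d$. There are $2^{2^n}$ sets $\sigma$. By Lemma \ref{l:count} one of them satisfies
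\[
\calC(u_\sigma,\epsilon_0)^2\ge\frac{2^n\log2}{C\log(1/\epsilon_0)}.
\]
Since $n\ge(d-1)/2$, item (ii) holds for a sufficiently small $\kappa\in(0,\epsilon_0]$.
\end{proof}

\section{Lower bounds for bounded coefficients}\label{sec:bdd}

In this section all constants depend only on $T$. For $k\in[-1,1]$ let $V^k$ solve the Kuramoto equation
\begin{equation}\label{kur}
V^k(t)=k\int_0^t\tilde\E[\sin(V^k(s)-\tilde V^k(s))]\,ds+W_1(t).
\end{equation}
By Lemma \ref{l:ex} with $b=0$, applied in dimensions $1$ and $d$, the solution exists, is unique, and is a functional of $W_1$. Uniqueness also gives $V^k(t,-w)=-V^k(t,w)$ almost surely, so $\E[\sin V^k(T)]=0$. Let $\Gamma(k)=\E[\cos V^k(T)]$ and $R_0=\Gamma(0)=e^{-T/2}$.

\begin{lemma}\label{l:kur}
For all $k,l\in[-1,1]$ and $t\in[0,T]$ we have
\begin{equation}\label{Vlip}
\norm{V^k(t)-V^l(t)}_{L^2(\nu)}\le Te^{2T}|k-l|.
\end{equation}
Moreover, there are $R_1\in(0,R_0)$ and a Lipschitz function $\chi\colon\R\to[-1,1]$ such that $\Gamma\circ\chi$ is the nearest point projection onto $I=[R_0-R_1,R_0+R_1]$.
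\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:kur}]
Let $F^k(s)$ be the integrand in \eqref{kur}. Then $|F^k(s)|\le1$ and $\norm{F^k(s)-F^l(s)}_{L^2}\le2\norm{V^k(s)-V^l(s)}_{L^2}$. Gr\"onwall's inequality gives \eqref{Vlip}. Next, we have $V^0=W_1$, $F^0(s)=e^{-s/2}\sin W_1(s)$, and
\[
kF^k-lF^l=(k-l)F^0+(k-l)(F^k-F^0)+l(F^k-F^l).
\]
Put $e_{k,l}=|k-l|(|k|+|l|)$. Then \eqref{Vlip} shows that
\[
\Bigl\lVert V^k(T)-V^l(T)-(k-l)\int_0^Te^{-s/2}\sin W_1(s)\,ds\Bigr\rVert_{L^2}\le Ce_{k,l}.
\]
For real $p,p',w$ we have $|\cos p-\cos p'+(p-p')\sin w|\le|p-p'|(|p-w|+|p'-w|)$. We apply this to $V^k(T)$, $V^l(T)$, and $W_1(T)$, and use the Cauchy--Schwarz inequality and \eqref{Vlip}. This yields $|\Gamma(k)-\Gamma(l)+\Gamma_1(k-l)|\le Ce_{k,l}$, where
\[
\Gamma_1=\int_0^Te^{-s/2}\,\E[\sin W_1(T)\sin W_1(s)]\,ds=e^{-T/2}\int_0^T\E[\sin^2W_1(s)]\,ds>0.
\]
On a small interval around $0$ the function $\Gamma$ is therefore continuous and strictly decreasing, with a Lipschitz inverse. Choose $R_1\in(0,R_0)$ so that $I$ lies in the image of this interval. Let $\chi$ be the projection onto $I$ followed by the inverse.
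\end{proof}

The next lemma realizes an \emph{arbitrary} normalized cosine sum, with constants that do not depend on its number of terms. For $x\in\R^d$ we now write $x^\circ=(x_2,\ldots,x_d)$.

\begin{lemma}\label{l:univ}
There is $c\ge1$ with the following property. Let $d\ge3$, let $L=(c,c,0,0,c)$, and let $H\colon\R^{d-1}\to[-1,1]$ be a $1$-Lipschitz cosine sum. Then there are uniquely solvable $(L,c,1)$-admissible data that satisfy items (i) and (ii) of Theorem \ref{t:bdd} and
\begin{equation}\label{univ}
u(x)=\bigl(R_0+R_1H(x^\circ)\bigr)\cos x_1.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l:univ}]
Write $H=\sum_jc_j\cos\langle k_j,\cdot\rangle$. Choose $\delta\in(0,1)$ such that the cosine sum $\varphi=\delta\sum_jc_je^{T\norm{k_j}^2/2}\cos\langle k_j,\cdot\rangle$ is small. Then $\E[\varphi(x^\circ+W^\circ(T))]=\delta H(x^\circ)$. Let $h=0$, $f(x)=\cos x_1$, and
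\begin{align*}
g(x,\tilde x)&=\bigl(\cos\tilde x_1,\sin\tilde x_1,\varphi(\tilde x^\circ),0,\ldots,0\bigr),\\
\mu(z,\tilde z)&=\Bigl(\chi\Bigl((1-\delta)\sqrt{y_1^2+y_2^2}+\delta R_0+R_1y_3\Bigr)\sin(x_1-\tilde x_1),0,\ldots,0\Bigr).
\end{align*}
Item (i) of Theorem \ref{t:bdd} is clear.

The first component of $\mu$ is the fixed Lipschitz function $\R^4\ni p\mapsto\chi((p_1^2+p_2^2)^{1/2}+p_3)\sin p_4\in[-1,1]$, evaluated at
$p=((1-\delta)y_1,(1-\delta)y_2,\delta R_0+R_1y_3,x_1-\tilde x_1)$.
This affine substitution has Lipschitz constant at most $\sqrt2$ and a constant term of norm at most $1$. We apply Lemma \ref{l:mcs} to the fixed function and to $\sin$ and $\cos$, and Lemma \ref{l:small} to $\varphi$. The resulting approximations have at most $C\varepsilon^{-8}$ rectifiers, Lipschitz constants at most $C$, and errors at most $C\varepsilon(1+\norm{\cdot})$. By Lemma \ref{l:gate} the data are admissible with $c$ independent of $d$, $H$, and $\delta$.

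Now let $(X,Y)$ be any solution with initial value $x$, and put $R_x=R_0+R_1H(x^\circ)\in I$. Since $h=0$ and $g$ depends only on $\tilde x$, the process $Y$ is a deterministic constant $y$. Since $X^\circ=x^\circ+W^\circ$, we have $y_3=\delta H(x^\circ)$. Hence $X_1=x_1+V^k$ with
\[
k=\chi\Bigl((1-\delta)\sqrt{y_1^2+y_2^2}+\delta R_x\Bigr).
\]
The terminal condition and $\E[\sin V^k(T)]=0$ give $(y_1,y_2)=\Gamma(k)(\cos x_1,\sin x_1)$. By Lemma \ref{l:kur} we have $\Gamma(k)\in I\subseteq(0,\infty)$, so $(y_1^2+y_2^2)^{1/2}=\Gamma(k)$. Thus $\Gamma(k)$ is the projection of $(1-\delta)\Gamma(k)+\delta R_x$ onto $I$. This convex combination already lies in $I$, and $\delta>0$ forces $\Gamma(k)=R_x$. Consequently $k=\chi(R_x)$ and
\begin{equation}\label{sol}
X=x+\bigl(V^{\chi(R_x)},W_2,\ldots,W_d\bigr),\qquad Y=\bigl(R_x\cos x_1,R_x\sin x_1,\delta H(x^\circ),0,\ldots,0\bigr).
\end{equation}
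Conversely, $\Gamma(\chi(R_x))=R_x$ shows that \eqref{sol} is a solution. This proves unique solvability and \eqref{univ}. The map $x\mapsto R_x$ is $1$-Lipschitz with values in $(0,1]$. Therefore \eqref{Vlip}, \eqref{univ}, and \eqref{sol} give item (ii) of Theorem \ref{t:bdd}, after enlarging $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bdd}]
Let $d\ge3$, $n=d-1$, and $N=2^n$. The hyperplanes $\{z_i=\frac12\}$ cut $[0,1]^n$ into $N$ cubes. For $\sigma\in\{-1,1\}^N$ let $\psi_\sigma(z)=\sigma_j\min_i|z_i-\frac12|$ on the $j$-th cube. This function vanishes on the hyperplanes, is $1$-Lipschitz, and is bounded by $\frac12$. The integral of $|\psi_\sigma|$ over each cube is $1/(2dN)$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. The greedy argument of Gilbert and Varshamov thus gives at least $e^{N/8}$ vectors $\sigma$, any two of which differ in at least $N/4$ entries. The corresponding functions $\psi_\sigma$ have pairwise $L^1$-distances at least $1/(4d)$.

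Extend each $\psi_\sigma$ to $\R^n$ so that it is even and $2$-periodic in every variable. The extension is $1$-Lipschitz. Its convolutions with product Fej\'er kernels are $1$-Lipschitz cosine sums, are bounded by $\frac12$, and converge uniformly. Let $H^\sigma$ be one of them with uniform error at most $1/(16d)$. The functions $H^\sigma$ have pairwise distances at least $1/(8d)$ in $L^1([0,1]^n)$.

Let $u_\sigma$ be the function that Lemma \ref{l:univ} produces from $H^\sigma$. Since $\cos x_1\ge\frac12$ on $[0,1]$, the functions $u_\sigma$ have pairwise distances at least $R_1/(16d)$ in $L^1([0,1]^d)$. Put $\kappa=R_1/64$. By Lemma \ref{l:count} some $\sigma$ satisfies
\[
\calC(u_\sigma,\kappa/d)^2\ge\frac{2^{d-1}}{8C\log(d/\kappa)}.
\]
The right-hand side exceeds $2^{2d/3}$ for all large $d$, which proves item (iii).
\end{proof}

\section{Conclusion}
For additive noise, pairwise interaction, and coefficients independent of $Z$, the transfer principle of \cite{NN} extends to forward-backward systems exactly on the horizons $T<T^*$. Beyond $T^*$, unique solvability and moment bounds do not suffice. For large Lipschitz constants, neither do bounded coefficients and Lipschitz dependence on the initial value. A polynomial bound for long horizons therefore needs a further hypothesis, and stability under perturbations of the coefficients is a natural candidate. We leave open the critical horizon of the smaller class described in Theorem~\ref{t:bdd}, the effect of moment bounds at $T=T^*$, and the case $T>T^*$ with coefficients that are exactly DNNs of polynomial size.

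\end{document}
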